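# THE PRICE OF AUTOMATING RESPONSE SURFACE METHODOLOGY WHEN THE REGION OF INTEREST CHANGES SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In classical response surface methodology (RSM), a person chooses the region of interest before each experiment. The trust-region version STRONG adjusts the size of the region automatically but keeps it a ball. This paper determines what it costs to automate the shape as well. Regions are modeled as slowly varying ellipsoids over which the slope and curvature of the response are $O(\eta)$. Let $p$ be the number of factors, $\sigma$ the noise level and $\Delta$ the initial optimality gap. Suppose that the contours are convex, with curvature comparable to that of the regions. The minimax number of runs for reaching accuracy $\eta$ is then $\Theta(p^2\sigma^2\Delta/\eta^3)$ when the shapes are supplied, and $\Theta(p^3\sigma^2\Delta/\eta^3)$ when they are not. Both orders hold for $1\le\sigma/\eta\le e^{cp}$ and $C\log(p\sigma/\eta)\le\Delta/\eta\le e^p$. The cubic lower bound covers all adaptive procedures, even when every contour is an ellipsoid of polynomial aspect ratio. Without the curvature condition, and with arbitrarily thin regions allowed, an automated search for a stationary point can need exponentially many runs in $\Delta/\eta$ on a half-plane, while a guided search remains polynomial.

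## 1 INTRODUCTION

This paper studies how many simulation runs are lost when the analyst is removed from RSM. The problem is

$$\min_{x\in X}\ g(x), \tag{1}$$

where $X\subseteq\mathbb R^p$ is open and convex. A run at $x$ returns $G(x)=g(x)+\varepsilon_x$. Following Chang, Hong, and Wan (2007), we assume that

1. $\varepsilon_x\sim N(0,\sigma_x^2)$, drawn afresh for every run, and
2. $\sigma_x$ is unknown and bounded. We write $\sigma$ for a known bound.

Chang, Hong, and Wan (2007, 2013) proposed STRONG in order to make RSM automatic, convergent and affordable in high dimension. They observed that classical RSM relies on a person to pick the region in every iteration, and that its steepest descent direction depends on the scaling of the factors. They also tried to limit the use of quadratic models, which are expensive when $p$ is large.

An analyst chooses a shape as well as a size. The factors are recoded, and the design is stretched along a ridge when one appears. STRONG automates only the size. We ask whether any procedure can take over the whole choice at the cost of first-order designs.

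In the model of section 3, which includes a curvature condition on the contours, the answer is no. For the parameter range of Corollary 1, the size can be tracked within the budget of first-order designs. Tracking the shape multiplies the minimax budget by a factor of order $p$, no more and no less. Fitting a full quadratic model in every iteration is therefore optimal in the worst case. The cost also recurs: it is proportional to the total decrease of the response, even when the aspect ratios are polynomially bounded.

Section 2 reviews related work. Section 3 gives the model, the algorithm and the theorems. Section 4 contains the proofs, and section 5 concludes.

## 2 ADAPTIVE REGIONS AND LOWER BOUNDS

### 2.1 Adapting the Region

RSM goes back to Box and Wilson (1951). Kleijnen, den Hertog, and Angün (2004) derived a scale-independent search direction, and Nicolai and Dekker (2009) compared automated versions numerically. The complexity theory of stochastic trust-region methods concerns the adaptation of a radius; see Dzahini, Shashaani, and Cartis (2026) and their references. In a fixed Euclidean geometry with Lipschitz gradient, $O(p^2\epsilon^{-6})$ noisy runs give gradient norm $\epsilon$ (Akhavan et al. 2024).

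Shapes are adapted by second-order stochastic approximation (Spall 2000), by covariance matrix adaptation (Hansen and Ostermeier 2001), and, with gradients, by multidimensional backtracking (Kunstner et al. 2023). For a fixed quadratic with additive noise, ignorance of the Hessian is asymptotically free (Yu et al. 2023).

### 2.2 Lower Bounds

Shamir (2013) proved lower bounds quadratic in $p$ for noisy convex minimization. Rajaraman (2026) obtained super-quadratic bounds for convex functions with additive noise, and his construction is the closest predecessor of ours. It hides a linear tube together with a vector that can be learned only near the tube, and its analysis follows posterior Fisher information. We use these ideas.

We also borrow the counting of robustly independent queries near a hidden subspace from Marsden et al. (2022). Revealing an instance one stage at a time is standard (Carmon et al. 2020). The Bayesian use of Fisher information comes from the van Trees inequality (Gill and Levit 1995).

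### 2.3 Comparison with Earlier Results

1. We compare procedures with and without knowledge of the shape on one class of responses, and we find the minimax order for both.
2. Our main tool combines Hardy's inequality with the log-determinant of posterior information. It charges every run the same amount at every length scale. This gives a cubic bound with no logarithmic loss.
3. Our upper bounds use standard estimators, such as the spherical gradient formula of Flaxman, Kalai, and McMahan (2005). Their purpose is to show that the lower bounds are attained.

## 3 GUIDED AND AUTOMATED RESPONSE SURFACE PROCEDURES

An *instance* is a function $g\in C^2(X)$ together with a positive definite matrix $H_x$ for each $x\in X$. Write $\|u\|_x^2=u^TH_xu$, and write $|u|$ for the Euclidean norm. The *region of interest* at $x$ is $\{x+u:\|u\|_x\le1\}$. Fix a starting point $x_0$, a constant $K\ge2$ and a resolution $\eta\le\Delta$.

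**Assumption 1.** *$g(x_0)-\inf g\le\Delta$, and $K^{-1}I\preceq H_{x_0}\preceq KI$.*

**Assumption 2.** *For all $x$ and $u$, $|\nabla g(x)^Tu|\le K\eta\|u\|_x$ and $|u^T\nabla^2g(x)u|\le K\eta\|u\|_x^2$.*

**Assumption 3.** *If $\|y-x\|_x\le1$, then $y\in X$ and $\frac12H_x\preceq H_y\preceq2H_x$.*

**Assumption 4.** *For all $x$, $\nabla^2g(x)+(K/\eta)\nabla g(x)\nabla g(x)^T\succeq(\eta/K)H_x$.*

Assumption 1 says that the first region is roughly known. Assumption 2 says that each region is small enough for a local model. Assumption 3 says that nearby points have comparable regions; it is the slow variation condition of Hörmander (1979).

Assumption 4 is the curvature condition, and it is imposed only where stated. It says that the region is not needlessly small in any direction. It also makes $\exp(Kg/\eta)$ convex. With $\eta=1$ and a suitable $H_x$, Assumptions 2–4 hold for nondegenerate self-concordant functions, and for logarithms of strictly convex quadratics with positive minimum.

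**Definition 1.** *A point $x$ is $\eta$-stationary if $\max_{\|u\|_x\le1}\nabla g(x)^Tu\le\eta$. It is $\eta$-optimal if $g(x)\le\inf g+\eta$.*

The usual smooth setting fits this description. If $\|\nabla^2g\|\le L$ on $\mathbb R^p$, take $K\ge4$, $\eta=\epsilon^2/L$ and $H_x=(L/\epsilon)^2I+\nabla g\nabla g^T/(K\eta)^2$. Then Assumptions 2 and 3 hold, and $\eta$-stationarity implies $|\nabla g|\le2\epsilon$.

**Definition 2.** *A procedure knows $X,x_0,K,\eta,\Delta$ and $\sigma$. It chooses runs adaptively, possibly at random, and outputs a point. It is **guided** if it may also look up $H_x$, **shape-guided** if it may look up only $H_x/(\det H_x)^{1/p}$, and **automated** if it may look up neither.*

From now on we measure $g$, $\Delta$ and $\sigma$ in units of $\eta$. Thus $\eta=1$, and $\sigma^2\Delta$ stands for $\sigma^2\Delta/\eta^3$. We say "stationary" and "near-optimal" for the two properties in Definition 1.

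### 3.1 Metamodel Construction

Set

$$\Lambda=12K^3,\qquad \zeta=\frac1{24K\sqrt\Lambda},\qquad h=\frac{\zeta}{6K\Lambda}.$$

At a center $x$, draw $\theta_1,\dots,\theta_n$ uniformly from the unit sphere and $\theta_1',\dots,\theta_n'$ uniformly from the unit ball. Using fresh runs throughout, observe

$$Y_i=G(x+h\theta_i)-G(x),\qquad Y_i'=G(x+h\theta_i')-G(x).$$

The estimates of the main effects, the center-point curvature and the second-order effects are

$$\hat\gamma=\frac p{nh}\sum_iY_i\theta_i,\qquad \hat\tau=\frac2{nh^2}\sum_iY_i,\qquad \hat A=\frac{p+2}{nh^2}\sum_i\big(pY_i\theta_i\theta_i^T-Y_i'I\big). \tag{2}$$

### 3.2 Main Algorithm

The algorithm keeps a quadratic form $B$ as its estimate of $H_x$. It starts with $x=x_0$ and $B=I$.

1. If guided, set $B=H_x$. If shape-guided, replace $B$ by the multiple of the supplied shape that has the same determinant as $B$.
2. Recode the factors linearly so that $B=I$, and compute (2).
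3. If $|\hat\gamma|\le2\zeta$, output $x$.
4. If automated, set $B=\hat A+2K\hat\gamma\hat\gamma^T$. If shape-guided, set $B=(\hat\tau+2K|\hat\gamma|^2/p)I$.
5. Move to $x-h\hat\gamma/|\hat\gamma|$ and return to step 1.

The algorithm gives up after $\lfloor\Delta/(h\zeta)\rfloor+1$ iterations. It also gives up if $B$ is not positive definite or a design point lies outside $X$.

### 3.3 Theoretical Performance

**Theorem 1.** *Let $p\ge2$, $\sigma\ge1$ and $0<\alpha<1$, and put $\bar p=p+\log(\Delta/\alpha)$. For a suitable $n$ and a constant $C_K$ depending only on $K$, the following hold with probability at least $1-\alpha$.*

*(a) Under Assumptions 1–3, the guided algorithm outputs a stationary point within $C_Kp\bar p\,\sigma^2\Delta$ runs.*

*(b) Under Assumptions 1–4, the shape-guided algorithm outputs a stationary and near-optimal point within $C_Kp\bar p\,\sigma^2\Delta$ runs.*

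*(c) Under Assumptions 1–4, the automated algorithm outputs such a point within $C_Kp^2\bar p\,\sigma^2\Delta$ runs.*

In the remaining statements, $K_0$, $C$ and $c$ are positive absolute constants, and $K\ge K_0$.

**Theorem 2.** *Let $X=\mathbb R^p$, $p\ge3$, $\sigma_x\equiv\sigma$, $1\le\sigma\le e^{cp}$ and $\Delta\ge C\log(p\sigma)$.*

*(a) For every automated procedure using at most $cp^3\sigma^2\Delta$ runs, there is an instance satisfying Assumptions 1–4 on which, with probability at least $3/4$, the output is neither stationary nor near-optimal. All contours of this instance are ellipsoids, and every $H_x$ has condition number at most $(p\sigma)^C$.*

*(b) The same holds, with spherical contours, for every shape-guided procedure using at most $cp^2\sigma^2\Delta$ runs.*

**Corollary 1.** *Fix $K\ge K_0$. Assume the conditions of Theorem 2 and $\Delta\le e^p$. Under Assumptions 1–4, the smallest budget that guarantees success with probability $2/3$ is*

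$$\Theta(p^2\sigma^2\Delta)\ \text{ for shape-guided procedures},\qquad \Theta(p^3\sigma^2\Delta)\ \text{ for automated procedures}.$$

*Success may mean either stationarity or near-optimality.*

**Theorem 3.** *Let $X=(0,\infty)\times\mathbb R$, $x_0=(1,0)$ and $\Delta\ge C$. For every automated procedure using at most $e^{c\Delta}$ runs, even noiseless ones, there is an instance satisfying Assumptions 1–3 on which the output is not stationary with probability at least $3/4$.*

Theorem 2(a) is the main result, and Corollary 1 follows at once from Theorems 1 and 2. Theorem 3 shows that Assumption 4 cannot simply be dropped from Theorem 1(c). On its instances the guided algorithm still needs only $O(\Delta\log\Delta)$ runs.

## 4 PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $K$ in section 4.1 and are absolute elsewhere. We use Bernstein's inequality, Gaussian concentration and the Gaussian Poincaré inequality as in Boucheron, Lugosi, and Massart (2013).

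### 4.1 Proof of Theorem 1

We maintain the invariant $\Lambda^{-1}H_x\preceq B\preceq\Lambda H_x$. It holds initially, and step 1 preserves it. Work in the coordinates of step 2, and let $\mathcal B$ be the ball of radius $h$ about $x$. This ball lies in the region of interest. On it, $\|\nabla^2g\|\le2K\Lambda$ and $|g-g(x)|\le1$.

*Means.* The divergence theorem gives three identities.

- $E\hat\gamma$ is the uniform average of $\nabla g$ over $\mathcal B$.
- $E\hat\tau$ is a weighted average of $\operatorname{tr}\nabla^2g/p$ over $\mathcal B$.
- $E\hat A$ is the average of $\nabla^2g(y)$ over $\mathcal B$ with weight proportional to $h^2-|y-x|^2$.

*Errors.* Fix a unit vector $u$. Given the design, $Y_i$ and $Y_i'$ have $k$th absolute moments at most $(C\sigma\sqrt k)^k$. The variable $p(\theta_i^Tu)^2$ is at most $p$ and has second moment at most $3$. Bernstein's inequality therefore applies to $\sqrt p\,Y_i\theta_i^Tu$ and to $pY_i(\theta_i^Tu)^2$, with variance parameter $C\sigma^2$ and with scales $C\sqrt p\,\sigma$ and $Cp\sigma$. Apply it at deviations $c/\sqrt p$ and $c/p$, treat $Y_i$ and $Y_i'$ likewise, and take a union bound over a $1/4$-net of size at most $9^p$. This gives

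$$P\Big(|\hat\gamma-E\hat\gamma|>\tfrac\zeta3\ \text{ or }\ |\hat\tau-E\hat\tau|>\tfrac1{8K\Lambda}\Big)\le C9^pe^{-cn/(p\sigma^2)},$$

$$P\Big(\|\hat A-E\hat A\|>\tfrac1{8K\Lambda}\Big)\le C9^pe^{-cn/(p^2\sigma^2)}.$$

Take $n=\lceil Cp\bar p\sigma^2\rceil$ in (a) and (b), and $p$ times as many in (c). With probability at least $1-\alpha$, all estimates used while the invariant holds meet these tolerances. Assume that they do.

*Progress.* The gradient varies by at most $2\zeta/3$ on $\mathcal B$, so $|\hat\gamma-\nabla g(y)|\le\zeta$ for all $y\in\mathcal B$. Every move thus lowers $g$ by at least $h\zeta$. When step 3 stops the algorithm,

$$\max_{\|u\|_x\le1}\nabla g(x)^Tu\le3\zeta\sqrt\Lambda=\frac1{8K}. \tag{3}$$

This proves (a).

*The invariant.* For $y\in\mathcal B$ we have $\nabla g(y)\nabla g(y)^T\preceq2\hat\gamma\hat\gamma^T+2\zeta^2I$. Also $|\hat\gamma^Tu|\le(K+1)\|u\|_x$. Assumptions 2–4 then give

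$$\frac1{4K}H_x\preceq\nabla^2g(y)+2K\hat\gamma\hat\gamma^T\preceq5K^3H_x .$$

Average over $y$. In the shape-guided case, where $H_x$ is a multiple of $I$, also take the trace and divide by $p$. In both cases step 4 produces $H_x/(8K)\preceq B\preceq6K^3H_x$. The move changes $H_x$ by at most a factor of $2$, so the invariant persists. The algorithm therefore stops at step 3.

*Near-optimality.* The function $\Phi=e^{K(g-g(x))}$ satisfies $\nabla^2\Phi(y)\succeq\Phi(y)H_y$. By convexity and (3), $\Phi\ge1/2$ on the region of interest at the output $x$. Hence

$$\Phi(x+u)\ge1-\tfrac18\|u\|_x+\tfrac18\|u\|_x^2\qquad(\|u\|_x\le1).$$

So $\Phi\ge1$ on the boundary of the region and, by convexity, outside it. Inside it, $\Phi\ge31/32$. Thus $g(x)-\inf g\le1$. ∎

### 4.2 Responses with Prescribed Contours

We first turn a sequence of nested ellipsoids into an instance. Consider quadratics

$$q_j(x)=(x-z_j)^TP_j(x-z_j)+e_j,\qquad j\in\mathbb Z,$$

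that satisfy

$$4P_j\preceq P_{j+1}\preceq10^6P_j,\qquad |e_j|\le\tfrac1{100},\qquad (z_{j+1}-z_j)^TP_j(z_{j+1}-z_j)\le\tfrac1{100}. \tag{4}$$

Suppose that $q_j=4^j|x-z_0|^2$ for $j\le0$. Suppose also that, for some $J\ge1$, $e_J=0$ and $q_j=4^{j-J}q_J$ for $j\ge J$.

Interpolate $j\mapsto q_j(x)$ linearly, and convolve in this variable with a fixed smooth probability density supported in $[-1,1]$. Call the result $Q(\ell,x)$. It is a convex combination of the $q_j(x)$ with $|j-\ell|<2$. The same operation turns $P_j$ into $P(\ell)$ and $4^j$ into $\kappa(\ell)$.

**Lemma 1.** *For $x\ne z_J$, the equation $Q(\ell,x)=1$ has a unique root $\ell(x)$, and $\partial_\ell Q\ge3/8$ there. Put $\ell(z_J)=\infty$, and suppose that $6\le|x_0-z_0|\le10$. There are absolute constants $\lambda$ and $K_0$ such that*

$$g(x)=\lambda\log\big(1/\kappa(\ell(x))+4^{-J}\big) \tag{5}$$

*satisfies Assumptions 1–4 with $K=K_0$ and $\Delta=7\lambda J$, where each $H_x$ is a multiple of some $P(\ell)$. Every stationary or near-optimal point has $\ell(x)>J+1$.*

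*Proof.* Condition (4) gives $q_{j+1}\ge2q_j-\frac1{10}$ and $q_j\ge-\frac1{100}$. Hence $q_{j+1}-q_j\ge\frac12\max(q_j,q_{j+1})-\frac18$, and so

$$\partial_\ell Q\ge\tfrac12Q-\tfrac18. \tag{6}$$

We have $Q\to0$ as $\ell\to-\infty$. If $x\neq z_J$, we have $Q\to\infty$ as $\ell\to\infty$. By (6), the root is unique and smooth in $x$. Since $Q(\ell,z_J)=0$ for large $\ell$, (6) also forces $Q(\ell,z_J)\le1/4$ for all $\ell$.

Put $[u]^2=u^TP(\ell(x))u$. One of the $q_j(x)$ with $|j-\ell(x)|<2$ is at most $1$, so by (4) all of them are bounded. All first and second partial derivatives of $Q$ at $(\ell(x),x)$ are therefore bounded, with $x$ measured in $[\,\cdot\,]$. The $x$-gradient has dual norm at least $\sqrt3$, because $Q=1$ at $x$ and $\min_yQ(\ell(x),y)\le1/4$.

Differentiate $Q(\ell(x),x)=1$ twice along a direction $u$, writing primes for derivatives along $u$:

$$Q_x[u]+Q_\ell\ell'=0,\qquad 2[u]^2+2Q_{x\ell}[u]\ell'+Q_{\ell\ell}\ell'^2+Q_\ell\ell''=0.$$

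The function $(\log\kappa)'$ is smooth, positive and periodic. It follows that $R(x)=1/\kappa(\ell(x))$ and $f=\log R$ satisfy

$$c\le\max_{[u]\le1}f'\le C,\qquad |f''|\le C[u]^2,\qquad f''\ge c[u]^2-Cf'^2. \tag{7}$$

Let $w=R/(R+4^{-J})$ and $H_x=C_0\,w\,P(\ell(x))$, with $C_0$ chosen below. There are two zones.

- Where $\ell(x)\le J+1$, we have $w\ge1/17$, $g'=\lambda wf'$ and $g''=\lambda\big(wf''+w(1-w)f'^2\big)$. So (7) holds for $g/\lambda$, with other constants.
- Where $\ell(x)\ge J+1$, we have $R=4^{-J}q_J$. Hence $g=\lambda\log(1+q_J)+\text{const}$ and $H_x=C_0P_J/(1+q_J)$. These formulas extend smoothly to $z_J$. They give $|g'/\lambda|\le2\|u\|_x/\sqrt{C_0}$ and $g''/\lambda=2\|u\|_x^2/C_0-(g'/\lambda)^2$.

In both zones, every fixed vector $e\neq0$ satisfies

$$\Big|\frac{d}{dt}\log\|e\|_{x+tu}\Big|\le CC_0^{-1/2}\|u\|_{x+tu}.$$

Choose $C_0$ large. If $\|u\|_x\le1$, taking $e=u$ gives $\|u\|_{x+tu}\le2$ on $[0,1]$. A general $e$ then gives Assumption 3.

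In the first zone, the maximum in Definition 1 and the gap $g-\min g$ are both at least $c\lambda$. Choose $\lambda$ so that they exceed $1$. Assumptions 2 and 4 now hold in both zones for a large $K_0$. Finally, $\ell(x_0)<-1$, so $R(x_0)=|x_0-z_0|^2$. Thus $H_{x_0}$ is comparable to $I$, and $g(x_0)-\min g\le\lambda\log(1+100\cdot4^J)\le7\lambda J$. ∎

### 4.3 A Scale-Free Information Inequality

Let $\vartheta=(W,v)$ be a random parameter, where $W\in\mathbb R^{m\times d}$, $m\ge3$, and the vector $v$ may be absent. Assume that its prior density $\pi_0$ is continuous and that $\sqrt{\pi_0}$ lies in the Sobolev space $H^1$. Run $t$ returns $\mu_t+\sigma\xi_t$, where $\mu_t=\mu(x_t;\vartheta)$ and $\xi_t\sim N(0,1)$. For each $x$, assume that $\mu(x;\cdot)$ is locally Lipschitz with bounded gradient on $\{\pi_0>0\}$.

Condition on the internal randomness of the procedure. Write $E_t$ for expectation given the first $t$ runs, and $\pi_t$ for the posterior density. Then $\sqrt{\pi_t}\in H^1$. Define

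$$S_t=\nabla_W\log\pi_t(\vartheta),\qquad \Gamma_t=E_t[S_t^TS_t]\in\mathbb R^{d\times d}.$$

Bayes' formula gives

$$\nabla\log\pi_t(\vartheta)=\nabla\log\pi_{t-1}(\vartheta)+\xi_t\nabla\mu_t/\sigma. \tag{8}$$

Since $\xi_t$ is independent of $\vartheta$ and of the past,

$$E_{t-1}\Gamma_t=\Gamma_{t-1}+\sigma^{-2}E_{t-1}\big[(\nabla_W\mu_t)^T\nabla_W\mu_t\big]. \tag{9}$$

**Lemma 2.** *Let $a\ne0$, $b$ and a positive definite matrix $D\succeq\Gamma_t$ be determined by the first $t$ runs. Then*

$$E_t\big[|b-Wa|^{-2}\big]\;a^TD^{-1}a\le(m-2)^{-2}.$$

*Proof.* Hardy's inequality states that

$$\int\frac{\psi^2}{|y|^2}\,dy\le\frac4{(m-2)^2}\int|\nabla\psi|^2\,dy\qquad\text{for }\psi\in H^1(\mathbb R^m).$$

Let $e=D^{-1}a/(a^TD^{-1}a)$, so that $e^Ta=1$. Every $W$ can be written uniquely as $W_0+ye^T$ with $W_0a=b$, and then $|b-Wa|=|y|$. Apply Hardy's inequality to $\psi(y)=\sqrt{\pi_t(W_0+ye^T,v)}$, and integrate over $(W_0,v)$. We obtain

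$$(m-2)^2E_t|b-Wa|^{-2}\le E_t|S_te|^2\le e^TDe=\frac1{a^TD^{-1}a}.\qquad∎$$

In both parts of Theorem 2, translate the coordinates so that $|x_0|=8$.

**Proof of Theorem 2(b).** Let $z\sim N(0,I/p)$, $q_j=4^j|x-z|^2$ and $J=\lfloor\Delta/(7\lambda)\rfloor$. Then $g=\lambda\log(|x-z|^2+4^{-J})$. Lemma 1 applies when $|z|\le2$, which has probability at least $3/4$. Every shape equals $I$, so looking one up reveals nothing.

Use the setting above with $W=z$, $m=p$ and $d=a=1$. We have $\Gamma_0=p^2$ and $|\nabla_zg|\le2\lambda/|x-z|$. After $N$ runs, (9) and Lemma 2 give

$$E\Gamma_N\le p^2\exp\Big(\frac{4\lambda^2N}{\sigma^2(p-2)^2}\Big)\le p^22^J,$$

provided that $N\le cp^2\sigma^2\Delta$. A successful output $\hat x$ satisfies $|\hat x-z|\le2^{-J}$. By Lemma 2 and Markov's inequality, this has probability at most $4^{-J}E\Gamma_N/(p-2)^2\le9\cdot2^{-J}$. Conditional on $|z|\le2$, the probability is below $1/4$. Some fixed $z$ therefore has the required property. ∎

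### 4.4 Proof of Theorem 2(a)

For bounded $p$, part (a) follows from part (b) with a smaller $c$. Assume therefore that $p$ exceeds a large absolute constant. Put

$$d=\lfloor p/2\rfloor,\qquad m=p-d,\qquad L=\lceil C_1\log(p\sigma)\rceil,\qquad \delta=10^{4-L},$$

where $C_1$ is a large constant. In particular, $\log(1/\delta)\ge L$.

**One block.** In each block the contours start round, flatten onto a hidden subspace, and become round again about a hidden point. Use coordinates $y=(a,b)\in\mathbb R^d\times\mathbb R^m$, and write $r=b-Wa$. The parameters of the block satisfy

$$\|W\|\le4,\qquad \big||v|/\delta-1\big|\le10^{-11}. \tag{10}$$

With $y^*=(v,Wv)$ and $1\le i\le L$, define

$$\begin{aligned}
q_0&=|y|^2,\\
q_i&=10^{4i}|r|^2+10^{2i}\big(|a|^2-2a^Tv+\delta^2\big),\\
q_{L+i}&=10^{4L+2i}|r|^2+10^{2L+4i}|a-v|^2,\\
q_{2L+1}&=10^{6L+2}|y-y^*|^2.
\end{aligned}$$

The map $(a,b)\mapsto(a,r)$ and its inverse have norm at most $5$. The center moves only once, by $|y^*|\le1/10$. The nonzero offsets equal $10^{2i}(\delta^2-|v|^2)$, and by (10) they are at most $1/100$ in absolute value. Hence (4) holds. Every $P_j$ has condition number at most $C10^{2L}\le(p\sigma)^C$.

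The last quadratic serves as $q_0$ of the next block, in the coordinates $10^{3L+1}(y-y^*)$. Join

$$M=\Big\lfloor\frac{\Delta}{7\lambda(2L+1)}\Big\rfloor\ge1$$

blocks, and apply Lemma 1 with $J=M(2L+1)$. The resulting instance has the structure claimed in the theorem.

**The prior.** Let $\varphi$ be the Gaussian density under which the entries of $W$ are independent $N(0,1/m)$ and, independently, $v\sim N(0,\delta^2I/d)$. Let $\chi=\chi_1(\|W\|)\chi_2(|v|/\delta)$ be a product of fixed Lipschitz cutoffs with values in $[0,1]$. It vanishes outside (10), and it equals $1$ when $\|W\|\le3$ and $||v|/\delta-1|\le10^{-12}$. Draw the blocks independently from $\pi_0\propto\varphi\chi^2$.

By Gaussian concentration, $\chi=1$ with $\varphi$-probability at least $1-Ce^{-cp}$. Consequently,

$$\operatorname{tr}\Gamma_0\le Cp^3,\qquad E|\nabla_v\log(\pi_0/\varphi)|^2\le Ce^{-cp}/\delta^2. \tag{11}$$

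Say that $x$ *passes* block $k$ if $\ell(x)\ge\ell_k$, where $\ell_k=(k-1)(2L+1)+L-1$. The *truncated response* for block $k$ is (5) with $\ell(x)$ replaced by $\min(\ell(x),\ell_k)$. It involves only the earlier blocks and the quadratics $q_0,\dots,q_L$ of block $k$.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Fix and reveal all blocks before block $k$. If a procedure makes $N_0=\lfloor c_0p^3\sigma^2L\rfloor$ runs on the truncated response, then the probability that one of them passes block $k$ is at most $1/8$.*

*Proof.* Use the coordinates of block $k$. At a passing point, one of $q_{L-2},q_{L-1},q_L$ is at most $1$. Hence

$$|a-v|\le\delta/50. \tag{12}$$

*Step 1: sensitivity of a run.* Up to the truncation level,

$$Q=\omega_1|r|^2+\omega_2\big(|a|^2-2a^Tv+\delta^2\big)+\text{terms free of }(W,v).$$

The coefficients depend only on $\ell$, and $\omega_2^2\le\omega_1$ by the Cauchy–Schwarz inequality. When $Q=1$, we also have $\omega_1|r|^2\le1.01$. Thus $\omega_1|r|$ and $\omega_2$ are both at most $1.01/|r|$. Since $\partial_\ell Q\ge3/8$, implicit differentiation shows that the truncated response $\mu$ satisfies

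$$(\nabla_W\mu)^T\nabla_W\mu\preceq C_2\frac{aa^T}{|r|^2},\qquad \nabla_v\mu\,\nabla_v\mu^T\preceq C_2\frac{aa^T}{|r|^2} \tag{13}$$

almost everywhere, for an absolute constant $C_2$.

For run $t$ at $(a_t,b_t)$, define

$$A_t=C_2\sigma^{-2}E_{t-1}\big[|b_t-Wa_t|^{-2}\big]\,a_ta_t^T,$$

with $A_t=0$ if $a_t=0$. This matrix has rank at most one and is determined before the run.

*Step 2: total information.* Let $D_t=\Gamma_t+I+\sum_{s\le t}A_s$. By (9) and (13), $E_{t-1}D_t\preceq D_{t-1}+2A_t$. Lemma 2 gives

$$\operatorname{tr}(D_{t-1}^{-1}A_t)\le\frac{C}{p^2\sigma^2}.$$

By induction, all these matrices are integrable. Concavity of $\log\det$ now yields

$$E_{t-1}\log\det D_t\le\log\det D_{t-1}+\frac{C}{p^2\sigma^2}.$$

Summing and using (11), we obtain

$$E\log\det\Big(I+\sum_{t\le N_0}A_t\Big)\le d\log(Cp^3)+\frac{CN_0}{p^2\sigma^2}\le\frac{dL}{32}, \tag{14}$$

when $C_1$ is large and $c_0$ is small.

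*Step 3: few directions are explored well.* Define projections of $\mathbb R^d$, starting from $\Pi_0=I$. Call run $t$ *heavy* if $\operatorname{tr}(\Pi_{t-1}A_t)>1/\delta$. Let $\Pi_t$ project onto the orthogonal complement of the vectors $a_s$ from heavy runs $s\le t$. Then $\Pi_t$ is determined before run $t$, and

$$\Pi_t\preceq\Pi_{t-1},\qquad \operatorname{tr}(\Pi_tA_t)\le1/\delta. \tag{15}$$

Write $A_t=u_tu_t^T$, and suppose that there are $\nu$ heavy runs. By Gram–Schmidt, the Gram determinant of their vectors $u_t$ is at least $\delta^{-\nu}$. Hence $\det(I+\sum_tA_t)\ge\delta^{-\nu}$. By (14), $E\nu\le d/32$, and so

$$P(\nu>d/2)\le1/16. \tag{16}$$

*Step 4: the other directions of $v$ stay hidden.* Let $U_t=\nabla_v\log(\pi_t/\varphi)(\vartheta)$. By (8), (13) and (15),

$$E|\Pi_tU_t|^2\le E|\Pi_{t-1}U_{t-1}|^2+1/\delta.$$

Together with (11), this gives

$$\delta^2E|\Pi_tU_t|^2\le Ce^{-cp}+N_0\delta\qquad(t\le N_0). \tag{17}$$

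Condition on the first $t$ runs, on $W$ and on $(I-\Pi_t)v$. Let $\psi^2$ be the conditional density of $\Pi_tv$ relative to $\gamma=N(0,\delta^2\Pi_t/d)$. For any measurable set $Z$, the Gaussian Poincaré inequality gives

$$\int_Z\psi^2\,d\gamma\le2\gamma(Z)+2\operatorname{Var}_\gamma\psi\le2\gamma(Z)+\frac{2\delta^2}d\int|\nabla\psi|^2d\gamma .$$

The last integral is one quarter of the conditional expectation of $|\Pi_tU_t|^2$.

Take $Z$ to be the ball of radius $\delta/50$ about $\Pi_ta_{t+1}$. If $\operatorname{rank}\Pi_t\ge d/2$, then $\gamma(Z)\le e^{-cp}$. By (12) and (17), the probability that $\operatorname{rank}\Pi_t\ge d/2$ and run $t+1$ passes is at most $Ce^{-cp}+N_0\delta$. Sum over $t$ and add (16). The probability of passing is at most

$$\tfrac1{16}+CN_0e^{-cp}+N_0^2\delta.$$

The last term is at most $1/32$ when $C_1$ is large. The middle term is at most $1/32$ when $p$ is large and the constant in the hypothesis $\sigma\le e^{cp}$ is small enough. ∎

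**Joining the blocks.** Let a procedure use $N<MN_0/2$ runs. Treat its output as run $N+1$, and repeat that run indefinitely. Let $t_k$ be the first run that passes block $k$, and put $t_0=1$. Call block $k$ *fast* if $t_{k-1}<\infty$ and $t_k<t_{k-1}+N_0$.

The observations before run $t_{k-1}$, and the location of that run, depend on the instance only through the earlier blocks. Given this information and those blocks, block $k$ still has law $\pi_0$. Until it is passed, the response agrees with its truncation. By Lemma 3, each block is fast with probability at most $1/8$.

By Lemma 1, a successful output passes every block. Then $\sum_k(t_k-t_{k-1})\le N$, so more than half of the blocks are fast. Markov's inequality bounds the probability of this by $1/4$. Some fixed choice of the blocks therefore has success probability at most $1/4$. Since $MN_0/2\ge cp^3\sigma^2\Delta$, the theorem follows. ∎

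### 4.5 Proof of Theorem 3

The regions will point toward a hidden apex, which the response does not reveal. Any search that misses the apex ends among extremely fine ripples.

Write $x=(t,w)$. Let $w^*$ be uniform on $[-1,1]$, and put $\theta=(w-w^*)/t$. Let $\tau=\Delta/(4\lambda)$ and $\delta=e^{-\tau}$, where $\lambda$ is a new large constant. A scale $0<\rho\le1/(\tau+1)$ will be chosen last.

**A random phase.** Let $\phi_1$ and $\phi_2$ be independent random functions. Each takes independent uniform values from $[0,2\pi]$ on the intervals $[j,j+3/4]$, $j\in\mathbb Z$, and is interpolated across the gaps by a fixed smooth rule. Put

$$\phi(s)=s+\phi_1(s/C_3)+\phi_2(s/C_3+1/2).$$

For a large constant $C_3$, we have $1/2\le\phi'\le3/2$ and $|\phi''|\le1$. At every $s$, at least one of the two random terms is exactly uniform, so $\phi(s)$ is uniform modulo $2\pi$. Arguments more than $2C_3$ apart involve disjoint sets of the underlying variables.

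**The instance.** Define

$$V(\phi)=\frac12\log\frac{\sin^2\phi+\delta^2}{\cos^2\phi+\delta^2},\qquad \beta(\phi)=|\sin\phi\cos\phi|.$$

Direct calculation gives $|V'|=\beta(1+2\delta^2)/(\beta^2+\delta^2+\delta^4)$ and

$$|V|\le\tau+1,\qquad |V'|\le\frac C{\beta+\delta},\qquad |V''|\le\frac C{(\beta+\delta)^2}.$$

Also $|V'|\ge1/(3\beta)$ when $\beta\ge\delta$.

Let $\chi$ be a smooth cutoff equal to $0$ on $[-3,3]$ and to $1$ outside $(-4,4)$. Let $\Psi$ be smooth and convex, with $\Psi(s)=\max(s,0)$ for $|s|\ge1$. Set

$$F(\theta)=-2\tau+\chi(\theta)V(\phi(\theta/\rho)),\qquad g=\lambda\big(F+\Psi(\log t-F)\big),$$

$$\omega(\theta)=\rho\big(\beta(\phi(\theta/\rho))+\delta\big)+\max(3-|\theta|,0).$$

The function $\omega$ is positive and $3$-Lipschitz. Moreover, $|dF/d\theta|\le C/\omega$ and $|d^2F/d\theta^2|\le C/\omega^2$.

Along a direction $u=(u_1,u_2)$, we have $\theta'=(u_2-\theta u_1)/t$ and $\theta''=-2\theta'u_1/t$. Define

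$$\|u\|_x^2=C_4\big((u_1/t)^2+(\theta'/\omega)^2\big).$$

Within a region of interest, $t$ and $\omega$ change by relative amounts $O(C_4^{-1/2})$, and $\theta$ changes by $O(C_4^{-1/2}\omega)$. Substituting in the formula for $\theta'$ gives Assumption 3 when $C_4$ is large. The chain rule gives Assumption 2.

At $x_0$ we have $|\theta|\le1$, $2\le\omega\le4$ and $g=0$. Everywhere, $g\ge-\lambda(3\tau+1)\ge-\Delta$. Thus Assumption 1 holds, after enlarging $K_0$ if necessary.

The maximum in Definition 1 equals

$$\lambda C_4^{-1/2}\sqrt{\Psi'^2+(1-\Psi')^2\omega^2(dF/d\theta)^2}.$$

If $t\ge e^2\delta$, then $g=\lambda\log t$ and $\Psi'=1$. If $|\theta|\ge4$ and $\beta\ge\delta$, then $\omega|dF/d\theta|\ge1/6$. Choose $\lambda>12\sqrt{C_4}$. Every stationary point then satisfies

$$\big(t<e^2\delta\ \text{ and }\ |w-w^*|<4t\big)\qquad\text{or}\qquad \beta(\phi(\theta/\rho))<\delta. \tag{18}$$

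**An ideal experiment.** Count the output as run $N+1$. Give each distinct queried point an independent uniform phase, and answer with the formula for $g$, using that phase and $\chi=1$. The transcript is independent of $w^*$, and its law does not involve $\rho$.

The probability that some point satisfies (18), with its assigned phase, is at most $(N+1)(4e^2+2)\delta$. Two distinct points have the same $\theta$ for at most one value of $w^*$. Hence the probability that two distinct points have $|\theta_i-\theta_j|\le2C_3\rho$ tends to zero with $\rho$. Choose $\rho$ so that this probability is below $1/20$.

Until one of these events occurs, every new point in the real experiment also receives a fresh uniform phase, and it is answered by the same formula. The two experiments can therefore be coupled up to that time. The success probability is at most $32(N+1)\delta+1/20$. This is below $1/4$ when $N\le e^{c\Delta}$ and $\Delta\ge C$. Some fixed choice of $w^*$ and $\phi$ gives the required instance. ∎

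## 5 CONCLUDING REMARKS

Under Assumptions 1–4 and in the range of Corollary 1, the two decisions of the analyst have different prices. The size of the region can be maintained from main effects and a center-point contrast. Maintaining its shape costs an extra factor of order $p$ in the worst case, whatever designs or tests are used.

Theorem 2 also has a convex reading. The function $e^{Kg}$ is convex, and observing $G$ is the same as observing this function with lognormal relative error. In the same parameter range, minimizing a smooth convex function to within a constant factor under such noise needs $\Omega(p^3\sigma^2)$ runs per unit decrease of its logarithm.

The results have limits. The constants are large, and the regions in Theorem 2 become exponentially small as the response decreases, although their aspect ratios stay polynomial. Theorem 3 relies on regions of unlimited thinness. We have not determined the exact price of automation when Assumption 4 is replaced by a bound on how thin the regions can be.
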